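\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\Cat}{\mathcal{C}}
\newcommand{\muwd}{\mu_{\mathcal{W}_d}}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}_2}

\begin{document}

\title{On the high moments and the tail of the eigendistribution of weighted random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldmakher, Khoury, Miller and Ninsuwan studied the `eigendistribution' $\w_d$, the weight distribution of variance $1/4$ which reappears, after rescaling, as the limiting spectral distribution of randomly weighted $d$-regular graphs. They showed that for fixed $k$ its $2k$th moment is within $O(1/d^2)$ of that of the semi-circle. We compute the term of order $1/d^2$ and find how large $k$ may be. There is an explicit constant $\kappa_*$ (numerically about $13$) such that, for each $\kappa<\kappa_*$, our expansion holds with error $O(1/d^3)$ uniformly for $k\le\kappa d$, while for $k\sim\kappa d$ with $\kappa>\kappa_*$ the moments are exponentially large. For each fixed $d\ge2$ we prove that $\w_d$ has unbounded support, with tail $\exp(-(\tau_d+o(1))t^{\alpha_d})$. The exponent $\alpha_d$ solves a variational equation on the regular tree, and is asymptotic to an explicit multiple of $\log d$. We also complete the proof that $\w_d$ exists, and show that it attracts every distribution with second moment $1/4$.
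\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A large random $d$-regular graph has few short cycles, so near most of its vertices it looks like the infinite $d$-regular tree. McKay \cite{McK} used this to show that its eigenvalues are asymptotically distributed according to Kesten's measure. If the edges carry independent weights with distribution $\w$, there is again a limiting spectral distribution $T_d\w$. Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} called $\w$ an \emph{eigendistribution} if $T_d\w$ is a rescaling of $\w$, and asked how close such a distribution is to the semi-circle. We use the following notation to describe their answer and ours. Throughout, $d\ge2$.

\begin{itemize}
\item $\T$, $o$, $A_w$: the $d$-regular tree, its root, and its adjacency operator on $\ell^2$ when each edge $e$ is given the weight $w_e$.
\item $\mu_{\w}(k)$: the $k$th moment of a probability measure $\w$ on $\R$.
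\item $c_{2k}=\frac1{4^k(k+1)}\binom{2k}{k}$: the $2k$th moment of the semi-circle distribution on $[-1,1]$.
\item $\widetilde T_d\w$: the image of $T_d\w$ under $x\mapsto x/\sqrt d$. The map $\widetilde T_d$ preserves second moments.
\item $\dist$: the quadratic Wasserstein distance.
\end{itemize}

The main result of \cite{GKMN} (Theorem 1.2 there) states that there is a unique eigendistribution $\w_d$ with second moment $1/4$, and that for each fixed $k$
\begin{equation}\label{eq:old}
\muwd(2k)=c_{2k}+O(1/d^2).
\end{equation}
The error vanishes for $k\le3$, and equals $1/(128(d^2+d+1))$ for $k=4$. These facts come from a recursion for the moments. To pass from the recursion to a distribution, the proof (we refer to the arXiv version) asserts that all even moments are at most $1$. We shall see that they are in fact unbounded for every $d$. Our first task is therefore to give another proof of existence and uniqueness, which also yields a convergence statement.

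\begin{thm}\label{thm:exist}
For every $d\ge2$, exactly one probability measure $\w_d$ with second moment $1/4$ is an eigendistribution of $T_d$. It is symmetric and determined by its moments. If $\w$ is any probability measure with second moment $1/4$, then $\dist(\widetilde T_d^{\,j}\w,\w_d)\to0$ as $j\to\infty$.
\end{thm}

Our main result identifies the error term in \eqref{eq:old} and the range of $k$ in which \eqref{eq:old} is true. Put
\[
\Lambda(\theta)=\log\int_{-2}^2e^{\theta x^2}\frac{\sqrt{4-x^2}}{2\pi}\,{\rm d}x,\qquad
I(a)=\sup_{\theta\ge0}\big(\theta a-\Lambda(\theta)\big),\qquad
\rho(a)=\frac{a^2}{4(a-1)}.
\]
The function $I$ is positive, continuous and increasing on $(1,4)$, and $I(4)=\infty$. On $[2,4]$ the function $\rho$ increases from $1$ to $4/3$. Define
\begin{equation}\label{eq:kappa}
\kappa_*=\inf_{2<a<4}\frac{I(a)}{\log\rho(a)},\qquad
\Psi(\kappa)=\sup_{2<a<4}\big(\kappa\log\rho(a)-I(a)\big).
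\end{equation}
Then $0<\kappa_*<\infty$, and $\Psi$ is continuous. We have $\Psi(\kappa)\le(\kappa/\kappa_*-1)I(2)<0$ for $0<\kappa<\kappa_*$, and $\Psi(\kappa)>0$ for $\kappa>\kappa_*$. A numerical evaluation, not used in any proof, gives $\kappa_*\approx12.96$.

\begin{thm}\label{thm:main}
Fix $\kappa>0$.
\begin{enumerate}
\item If $\kappa<\kappa_*$, then uniformly for $1\le k\le\kappa d$,
\begin{equation}\label{eq:main}
\muwd(2k)=c_{2k}+\frac{2}{4^kd^2}\binom{2k}{k-4}+O_\kappa\Big(\frac1{d^3}\Big).
\end{equation}
\item If $d\to\infty$ and $k/d\to\kappa$, then $\frac1d\log\muwd(2k)\to\max(0,\Psi(\kappa))$. In particular, these moments grow exponentially in $d$ when $\kappa>\kappa_*$.
\end{enumerate}
\end{thm}

The binomial coefficient is $0$ for $k\le3$, and for $k=4$ the middle term is $1/(128d^2)$, in agreement with \cite{GKMN}. The case $k=4$ also shows that the error $O(1/d^3)$ cannot be reduced. For $k\ge4$ the middle term has order $k^{-1/2}d^{-2}$, so it dominates the error over the whole range. At $\kappa=\kappa_*$ we prove only part (2).

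We next fix $d$ and let $k$ grow. For $\alpha>1$ let
\begin{equation}\label{eq:h}
h_d(\alpha)=\sup\Big\{\|A_w\|:\ \sum_e|w_e|^\alpha\le1\Big\}.
\end{equation}
Let $x_*=0.5761\ldots$ be the radius of convergence of the power series
\[
1/(1-x/(1-x^2/(1-x^3/(1-\cdots)))),
\]
a constant which arises in the enumeration of fountains of coins by Odlyzko and Wilf \cite{OW}.

\begin{thm}\label{thm:tail}
For every $d\ge2$ the equation $h_d(\alpha)=\sqrt d$ has a unique solution $\alpha_d$, and $\alpha_d>2$. There are constants $b_d,\tau_d\in(0,\infty)$ such that, as $k\to\infty$ and $t\to\infty$ with $d$ fixed,
\[
\muwd(2k)^{1/2k}\sim b_d\,k^{1/\alpha_d},\qquad
-\log\w_d\big(\{|x|>t\}\big)\sim\tau_d\,t^{\alpha_d}.
\]
Moreover, $\alpha_d/\log d\to2/\log(1/x_*)=3.627\ldots$ as $d\to\infty$.
\end{thm}

We know of no work on $\w_d$ after \cite{GKMN}, but several of our ingredients have been studied for prescribed weights. The function $h_d$, in the dual form \eqref{eq:dual} below, is due to Lee and Nam \cite{LN}. They showed that for $d\ge3$ and Weibull weights of shape $\alpha>2$, the largest eigenvalue of a random $d$-regular graph on $N$ vertices is asymptotic to $h_d(\alpha)(\log N)^{1/\alpha}$. In our problem the tail of the weights is the unknown, and we must prove that it is of Weibull type. The transition in Theorem \ref{thm:main} is caused by vertices at which the squared weights have unusually large average $a>2$. Such a vertex creates an eigenvalue near $a/\sqrt{a-1}$. For sparse Wigner matrices and Erd\H{o}s--R\'enyi graphs this effect was established by Tikhomirov and Youssef \cite{TY} and by Alt, Ducatez and Knowles \cite{ADK}, and the corresponding large deviations were found by Augeri and Basak \cite{AB}. Enriquez and M\'enard \cite{EM} expanded each fixed moment in the inverse degree for unweighted tree-like graphs. For high moments in other sparse models, see \cite{BS,Kh}.

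In \S\ref{sec:prelim} we group closed walks by how often they use each edge, and analyze \eqref{eq:h}. The three theorems are proved in \S\ref{sec:eigen}. For Theorem \ref{thm:main} we delete an exponentially small proportion of the vertices, after which the generating function of the moments nearly satisfies a quartic equation. For Theorem \ref{thm:tail} we convert the recursion for the moments into a renewal inequality.

\section{Combinatorial Preliminaries}\label{sec:prelim}

We first describe $T_d$ with no assumption on $\w$. Give the edges of $\T$ independent weights with distribution $\w$. For large $L$, the edges with $|w_e|>L$ almost surely form only finite clusters. Thus $A_w$ is a bounded operator plus a direct sum of finite matrices, and is essentially self-adjoint on finitely supported functions. We let $T_d\w$ be the expectation of its spectral measure at $\delta_o$. This measure is symmetric because $\T$ is bipartite.

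It is also the weak limit of the expected spectral distributions of weighted $d$-regular graphs on $N\to\infty$ vertices having $o(N)$ cycles of each length (compare \cite{BL}). For bounded weights this follows by comparing moments. In general, replace the weights with $|w_e|>L$ by $0$. By the rank inequality, this changes the expected distribution function of the eigenvalues by at most $d\,\w(\{|x|>L\})$. On the tree, the truncated operators converge to $A_w$ in the strong resolvent sense as $L\to\infty$.

\begin{lem}[Lipschitz Property]\label{lem:lip}
If $\w$ and $\w'$ have finite second moments, then $\dist(\widetilde T_d\w,\widetilde T_d\w')\le\dist(\w,\w')$.
\end{lem}

\begin{proof}
On a $d$-regular graph with $N$ vertices, couple the two weights optimally and independently on each edge. Let $B,B'$ be the weighted adjacency matrices divided by $\sqrt d$. By the Hoffman--Wielandt inequality, the squared distance between their spectral distributions is at most $\frac1N{\rm Tr}(B-B')^2$, which has expectation $\dist(\w,\w')^2$. As $\dist^2$ is jointly convex and weakly lower semicontinuous, we may take expectations and let the girth tend to infinity.
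\end{proof}

\subsection{Closed walks and their profiles}

A closed walk of length $2k\ge2$ from $o$ crosses each edge $e$ an even number $2n_e$ of times. We call $n=(n_e)$ its \emph{profile} and write $|n|=\sum_en_e=k$. Let $N(n)$ be the number of walks with profile $n$.

\begin{lem}[Counting Walks by Profile]\label{lem:count}
Let $n$ be a non-negative integer vector whose support is the edge set of a finite subtree containing $o$. Put $D_v=\sum_{e\ni v}n_e$, and for $v\ne o$ let $e(v)$ be the edge from $v$ towards $o$. Then, with $v$ running over the subtree,
\[
N(n)=\prod_v\frac{D_v!}{\prod_{e\ni v}n_e!}\ \prod_{v\ne o}\frac{n_{e(v)}}{D_v}.
\]
\end{lem}

\begin{proof}
This is the classical last exit argument. List at each vertex the edges by which the walk leaves it. The list at $v$ contains each $e\ni v$ exactly $n_e$ times, and ends with $e(v)$ if $v\ne o$. The formula counts such families of lists. Conversely, a walk following given lists can stop only at $o$, when the list there is exhausted. Each edge $e\ni o$ has then been crossed $n_e$ times in each direction, so the lists at the neighbors of $o$ are exhausted too. Continuing outwards, all lists are exhausted.
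\end{proof}

If $\w$ has finite moments, expanding $\langle\delta_o,A_w^{2k}\delta_o\rangle$ gives
\begin{equation}\label{eq:expand}
\mu_{\widetilde T_d\w}(2k)=d^{-k}\sum_{|n|=k}N(n)\prod_e\mu_{\w}(2n_e),
\end{equation}
which is \cite[Lemma 2.4]{GKMN} in our notation. In the proofs we normalize the second moment to be $1$. So let $m_0=m_1=1$, and define $m_k$ for $k\ge2$ by
\begin{equation}\label{eq:rec}
m_k=d^{-k}\sum_{|n|=k}N(n)\prod_em_{n_e}.
\end{equation}
The profiles supported on one edge contribute $d^{1-k}m_k\le m_k/2$, and the others involve only $m_1,\dots,m_{k-1}$. Hence \eqref{eq:rec} determines a positive sequence. As shown in \cite{GKMN},
\begin{equation}\label{eq:low}
m_2=2,\qquad m_3=5,\qquad\lim_{d\to\infty}m_k=4^kc_{2k}.
\end{equation}
The first two values are direct computations. The limit follows by induction, since $O_k(d^j)$ walks use $j$ distinct edges and $(4^kc_{2k}+o(1))d^k$ walks use $k$ distinct edges.

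\subsection{The critical exponent}

Let $q=\alpha/(\alpha-1)$. By H\"older duality,
\begin{equation}\label{eq:dual}
h_d(\alpha)^q=\sup\{Q(f):f\ge0,\ \|f\|_2=1\},\qquad Q(f)=\sum_{\text{edges }uv}(2f_uf_v)^q.
\end{equation}

\begin{lem}[Critical Exponent]\label{lem:alpha}
The equation $h_d(\alpha)=\sqrt d$ has a unique solution $\alpha_d$. We have $\alpha_d>2$, and $\alpha_d/\log d\to2/\log(1/x_*)$ as $d\to\infty$.
\end{lem}

\begin{proof}
The function $h_d$ is non-decreasing, with values in $[1,d]$. As $\T$ is bipartite, $\|A_w\|$ is the norm of a block whose Hilbert--Schmidt norm is $\|w\|_2$, so $h_d(2)=1$. Constant weights on the ball of radius $2$ give $\lim_{\alpha\to\infty}h_d(\alpha)\ge\sqrt{2d-1}>\sqrt d$. The logarithm of an $\ell^q$ norm is convex in $1/q$, so by \eqref{eq:dual} the function $\log h_d$ is convex in $1/\alpha$. A monotone convex function on an open interval is continuous, and takes each value above its infimum at most once. Thus $\alpha_d$ exists, is unique, and exceeds $2$.

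For $0<x<1$ let $J_x$ be the adjacency operator of the path $0,1,2,\dots$ with weight $x^{j/2}$ on the $j$th edge. Put $F(x,y)=\sum_ky^k\langle\delta_0,J_x^{2k}\delta_0\rangle$. Splitting walks at their returns to $0$ gives
\begin{equation}\label{eq:cf}
F(x,y)=\frac1{1-xyF(x,xy)},
\end{equation}
so $F(x,1)$ is the series defining $x_*$. Fix $x\in(0,1)$ and choose $\alpha$ with $d^{-2/\alpha}=x$. It suffices to show that for large $d$ we have $h_d(\alpha)>\sqrt d$ if $x>x_*$, and $h_d(\alpha)\le\sqrt d$ if $x<x_*$.

Let $x_*<x_1<x$. Since $F(x_1,1)=\infty$, we have $\|J_x\|\ge\sqrt{x/x_1}\,\|J_{x_1}\|>1$. So the restriction of $J_x$ to its first $L$ edges has norm greater than $1$ for some $L$. Give the edges of $\T$ at level $j\le L$ the weight $(Ld^j)^{-1/\alpha}=L^{-1/\alpha}x^{j/2}$, and the others weight $0$. Then $\sum w_e^\alpha\le1$. On radial functions, $A_w/\sqrt d$ converges to this restriction of $J_x$ as $d\to\infty$. Hence $h_d(\alpha)>\sqrt d$ for large $d$.

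Now let $x<x_1<x_*$, and put $R(y)=F(x_1,y)$. On $[0,1]$ this is finite, increasing and at least $1$. Take $L$, and then $d$, so large that $L^{2/\alpha}x+R(1)/L\le x_1$. Let $w$ be finitely supported with $\sum|w_e|^\alpha\le1$. Let $s_v$ be the sum of $|w_e|^\alpha$ over the subtree of descendants of $v$. Let $G_v$ be the total weight, for $A_w/\sqrt d$, of all closed walks from $v$ in this subtree.

We show by induction towards the root that $G_v\le R(y)$, where $y=s_v^{2/\alpha}$. This is clear if $s_v=0$. For a child $c$ of $v$ put $y_c=(|w_{vc}|^\alpha+s_c)^{2/\alpha}\le y$, so that $w_{vc}^2G_c\le y_cR(y_c)$. Since $\sum_cy_c^{\alpha/2}=s_v$, all but at most $d/L$ children have $y_c\le L^{2/\alpha}xy$. Therefore
\[
\frac1d\sum_cw_{vc}^2G_c\le L^{2/\alpha}xyR(x_1y)+\frac{yR(1)}L\le x_1yR(x_1y).
\]
By \eqref{eq:cf}, $G_v=(1-\frac1d\sum_cw_{vc}^2G_c)^{-1}\le R(y)$. So $G_o$ is finite for every choice of root, and $\|A_w\|\le\sqrt d$. Finitely supported $w$ suffice in \eqref{eq:h}, and thus $h_d(\alpha)\le\sqrt d$.
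\end{proof}

From now on $\alpha=\alpha_d$ and $\beta=2/\alpha_d\in(0,1)$. The next lemma gives the shape of the profiles that we use for lower bounds in \eqref{eq:rec}. Its last part will exclude oscillations in the tail of $\w_d$.

\begin{lem}[Optimal Profile]\label{lem:opt}
There are numbers $p_e>0$ with $\sum_ep_e=1$ and the following properties.
\begin{enumerate}
\item If $P_v=\sum_{e\ni v}p_e$, then $P_uP_v=d\,p_{uv}^{2-\beta}$ for every edge $uv$.
\item For some $C,c>0$ and $r>1$, each edge $e$ at distance $j$ from $o$ has $p_e\le C\exp(-cr^j)$.
\item There is no $a>0$ such that every $\log p_e$ lies in $a\Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $h=\sqrt d$, and note that $1<q<2$. We show that the supremum in \eqref{eq:dual} is attained, by the usual concentration-compactness argument. For unit vectors, $Q(f)\le2d\|f\|_\infty^{2q-2}$. After applying automorphisms of $\T$ and passing to a subsequence, a maximizing sequence $f^{(i)}$ therefore converges pointwise to some $f$ with $\theta=\|f\|_2^2\in(0,1]$. If $B_L$ is the ball of radius $L$ about $o$, then
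\[
Q(f^{(i)})\le Q(f^{(i)}1_{B_{L+1}})+h^q\|f^{(i)}1_{B_L^c}\|_2^{2q}.
\]
Letting $i$ and then $L$ tend to infinity gives $h^q\le Q(f)+h^q(1-\theta)^q\le h^q(\theta^q+(1-\theta)^q)$. Hence $\theta=1$ and $f$ is a maximizer.

If $f_v=0<f_u$ for an edge $uv$, then raising $f_v$ to a small $t$ adds at least a constant times $t^q$ to $Q(f)$, but only $O(t^2)$ to $\|f\|_2^{2q}$. This is impossible, so $f>0$. Differentiating $Q(f)-h^q\|f\|_2^{2q}$ in $f_v$ now gives
\begin{equation}\label{eq:EL}
\sum_{u\sim v}(2f_uf_v/h)^q=2f_v^2.
\end{equation}
Put $p_{uv}=(2f_uf_v/h)^q$. Then $\sum p_e=1$ and $P_v=2f_v^2$, and (1) follows because $2/q=2-\beta$.

Let $r=q/(2-q)>1$. By \eqref{eq:EL}, a suitable constant multiple $x_v$ of $f_v^q$ satisfies
\begin{equation}\label{eq:x}
x_v=\Big(\sum_{u\sim v}x_u\Big)^r,
\end{equation}
and $p_{uv}$ is a constant multiple of $x_ux_v$. Let $X_j$ be the largest value of $d^{r/(r-1)}x_v$ at distance at least $j$ from $o$. Then $X_j\to0$, and $X_{j+1}\le X_j^r$ by \eqref{eq:x}. This proves (2), and a bound of the same form for $x_v$.

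For (3), fix a ray $o=v_0,v_1,\dots$. Let $Z$ be the maximum of $x$ over $v_{j+1}$ and its descendants. By \eqref{eq:x}, $Z\le(d\max(Z,x_{v_j}))^r$. For large $j$ we have $(dZ)^r<Z$, and so $Z\le(dx_{v_j})^r$. Applying \eqref{eq:x} at $v_{j+1}$, we find that $y_j=-\log x_{v_j}$ satisfies
\[
y_{j+1}=ry_j-\eta_j,\qquad0<\eta_j=O(x_{v_j}^{r-1}).
\]
In particular, $\eta_j$ decays doubly exponentially. Put
\[
\Delta_j=y_{j+2}-y_j=\log p_{v_jv_{j+1}}-\log p_{v_{j+1}v_{j+2}}.
\]
Then $\Delta_j\to\infty$, $\Delta_j=O(r^j)$, and $\Delta_{j+1}=r\Delta_j+\eta_j-\eta_{j+2}$. It follows that $\Delta_j\Delta_{j+2}-\Delta_{j+1}^2\to0$. We finish with a device of Pisot. If all $\Delta_j$ lie in $a\Z$, these determinants eventually vanish. The ratio $\Delta_{j+1}/\Delta_j$ is then eventually constant, and so equals its limit $r$. Thus $\eta_j=\eta_{j+2}$ for large $j$, contradicting $0<\eta_j\to0$.
\end{proof}

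\subsection{Summing over profiles}

\begin{lem}[Growth Bound]\label{lem:upper}
There is $B=B(d)$ such that $m_k\le B^kk^{\beta k}$ for all $k\ge1$.
\end{lem}

\begin{proof}
For a profile with $|n|=k$ put $w_e=(n_e/k)^{1/\alpha}$, so that $\sum w_e^\alpha=1$. Then
\[
\theta(n):=d^{-k}N(n)\prod_e(n_e/k)^{\beta n_e}\le d^{-k}\langle\delta_o,A_w^{2k}\delta_o\rangle\le(\|A_w\|^2/d)^k\le1.
\]
Choose $\eta\in(0,1)$ with $\zeta:=(1+\sqrt d\,\eta^{1/\alpha})^2/d<1$. If some $n_e>(1-\eta)k$, then separating that edge from the others gives $\|A_w\|\le1+\sqrt d\,\eta^{1/\alpha}$, and so $\theta(n)\le\zeta^k$. Otherwise $s(n):=\sum_e\sqrt{n_e}$ is at least $\sqrt{k/(1-\eta)}$.

At most $d^{2j}$ subtrees with $j$ edges contain $o$, as each is traced by a walk of length $2j$. We may therefore choose $A$ so large that $A_0=A(1-\sqrt{1-\eta})$ satisfies
\[
\sum_{\text{all profiles }n}e^{-A_0s(n)}\le\sum_{j\ge1}\Big(d^2\sum_{i\ge1}e^{-A_0\sqrt i}\Big)^j\le\frac12.
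\]
Next choose $k_0\ge2$ with $\zeta^k\le e^{-A\sqrt k}$ for $k\ge k_0$. In both of the cases above,
\[
\theta(n)e^{-As(n)}\le e^{-A\sqrt k}e^{-A_0s(n)}\qquad(|n|=k\ge k_0).
\]
We prove the stronger bound $m_k\le B^kk^{\beta k}e^{-A\sqrt k}$ by induction, choosing $B$ so that it holds for $k<k_0$. For $k\ge k_0$, move the one-edge profiles in \eqref{eq:rec} to the left and apply the inductive hypothesis to the others. This gives
\[
m_k\le2B^kk^{\beta k}\sum_{|n|=k}\theta(n)e^{-As(n)}\le B^kk^{\beta k}e^{-A\sqrt k}.\qedhere
\]
\end{proof}

\section{The eigendistribution}\label{sec:eigen}

\subsection{Proof of Theorem \ref{thm:exist}}

Since $T_d$ commutes with rescaling, we work with second moment $1$. The map $T_d$ multiplies second moments by $d$, so the eigendistributions in this class are exactly the fixed points of $\widetilde T_d$.

First let $\w'$ be compactly supported with second moment $1$. By \eqref{eq:expand}, applying $\widetilde T_d$ multiplies the $2k$th moment by $d^{1-k}$ and adds a polynomial in the lower even moments. Induction on $k$ shows that the $2k$th moment of $\widetilde T_d^{\,j}\w'$ tends to $m_k$. The odd moments vanish for $j\ge1$. Lemma \ref{lem:upper} gives Carleman's condition $\sum m_k^{-1/2k}=\infty$. By the method of moments, the iterates converge weakly to the unique distribution $\mathcal V$ with these limiting moments. Second moments are preserved, so the convergence holds in $\dist$. Lemma \ref{lem:lip} then gives $\widetilde T_d\mathcal V=\mathcal V$.

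If $\w$ is any distribution with second moment $1$, the same lemma gives
\[
\limsup_{j\to\infty}\dist(\widetilde T_d^{\,j}\w,\mathcal V)\le\dist(\w,\w').
\]
We can make the right side arbitrarily small by truncating and rescaling $\w$. This proves convergence, and hence uniqueness. We take $\w_d$ to be the image of $\mathcal V$ under $x\mapsto x/2$. \qed

\medskip

For the rest of the paper, $W$ and the weights $W_e$ are independent with distribution $\mathcal V$. We write
\[
Y=W^2,\qquad Y_e=W_e^2,\qquad H=A_{(W_e)}/\sqrt d,\qquad D=\frac1d\sum_{e\ni o}Y_e.
\]
The expected spectral measure of $H$ at $\delta_o$ is $\mathcal V$, and $\E Y^k=m_k=4^k\muwd(2k)$. We denote the Catalan generating function by $\Cat(z)=(1-\sqrt{1-4z})/(2z)$, so that $\Cat=1+z\Cat^2$. Note that
\begin{equation}\label{eq:pole}
z\Cat(z)=1/a\qquad\text{when }z=1/(4\rho(a))\text{ and }a>2.
\end{equation}

\subsection{Removing heavy vertices}

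Fix $z>0$ and $0<\sigma<1$. For adjacent vertices $v,u$ consider the equations
\begin{equation}\label{eq:cap}
\Gamma_{v\to u}=\frac1{1-\min(\sigma,\Sigma_{v\to u})},\qquad
\Sigma_{v\to u}=\frac zd\sum_{c\sim v,\ c\ne u}Y_{cv}\Gamma_{c\to v}.
\end{equation}
This is the standard recursion for the resolvent of a tree (see \cite{BL}), with a cap. Iterating from $\Gamma\equiv1$ gives an increasing sequence, and we let $\Gamma$ be its limit. Then $\Gamma$ solves \eqref{eq:cap}, and $1\le\Gamma\le1/(1-\sigma)$. Moreover, $\Gamma_{v\to u}$ depends only on the weights in the component of $v$ left after deleting the edge $uv$.

Put $\Sigma_v=\frac zd\sum_{c\sim v}Y_{cv}\Gamma_{c\to v}$. We call $v$ \emph{heavy} if $\Sigma_v>\sigma$, and \emph{light} otherwise. Let $\pi=\pi(z,\sigma)$ be the probability that $o$ is heavy. Let $H'$ be obtained from $H$ by deleting all edges which meet a heavy vertex.

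\begin{lem}[Pruning]\label{lem:prune}
We have $\PP(Y>1/z)\le2\pi$, and for $k\ge1$
\begin{equation}\label{eq:prune}
m_k\le\E\langle\delta_o,(H')^{2k}\delta_o\rangle+2\pi z^{-k}+\E[Y^k;Y>1/z].
\end{equation}
\end{lem}

\begin{proof}
If $u$ is the parent of $v$, then for real $f$
\[
2\sqrt z\,|H_{uv}f_uf_v|\le\frac zdY_{uv}\Gamma_{v\to u}f_u^2+\frac{f_v^2}{\Gamma_{v\to u}}.
\]
Sum this over the edges between light vertices. For light $v\ne o$, the coefficient of $f_v^2$ is at most $\Sigma_{v\to u}+1/\Gamma_{v\to u}=1$. For $o$ it is at most $\sigma$. Hence $\|H'\|\le z^{-1/2}$.

We now prove a rank inequality on the tree, using von Neumann dimension in the spirit of \cite{BSV}. Consider the operators of essentially bounded norm which depend measurably on the weights and are equivariant under automorphisms of $\T$. They form a von Neumann algebra with the faithful normal tracial state $\tr B=\E\langle\delta_o,B\delta_o\rangle$; see \cite[\S5]{AL}. In such an algebra, projections satisfy $\tr(P_1\vee P_2)\le\tr P_1+\tr P_2$.

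Let $P_1=1_{(t,L]}(H)$ and $P_2=1_{(-\infty,t]}(H')$, and let $P_3$ project onto the functions supported on light vertices. A unit vector $f$ in all three ranges would satisfy $t<\langle f,Hf\rangle=\langle f,H'f\rangle\le t$. So the projections $1-P_i$ have join $1$, and $\tr P_1\le\tr(1-P_2)+\pi$. Let $\mathcal V'$ be the expected spectral measure of $H'$ at $\delta_o$. Letting $L\to\infty$ and using symmetry, we obtain
\[
\PP(Y>y)\le\mathcal V'(\{x^2>y\})+2\pi\qquad(y\ge0).
\]
Taking $y=1/z$ gives the first claim. Integrating against $ky^{k-1}{\rm d}y$ over $[0,1/z]$ gives the second.
\end{proof}

The tail of $Y$ is thus controlled by an average of $d$ copies of $Y$. This gives bounds which are uniform in $d$.

\begin{lem}[Exponential Moments]\label{lem:exp}
Let $\varphi(\theta)=\E e^{\theta Y}$. For every real $\theta$, we have $\log\varphi(\theta)\to\Lambda(\theta)$ as $d\to\infty$.
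\end{lem}

\begin{proof}
Take $z=1/y$ and $\sigma=1/2$. Then $\Sigma_o\le2D/y$, and Lemma \ref{lem:prune} gives
\begin{equation}\label{eq:dom}
\PP(Y>y)\le2\,\PP(4D>y)\qquad(y>0).
\end{equation}
Hence $\varphi(\theta)\le2\varphi(4\theta/d)^d$ for $\theta\ge0$. As $\beta<1$, Lemma \ref{lem:upper} shows that $\varphi$ is finite everywhere. Define $\theta_1=\theta_1(d)>0$ by $\varphi(\theta_1)=10$. The power series of $\varphi$ gives $\varphi(s\theta_1)\le1+s\theta_1+10s^2$ for $0\le s\le1$. Therefore
\[
\varphi(\theta)\le2\exp\Big(4\theta+\frac{160\,\theta^2}{d\,\theta_1^2}\Big)\qquad(0\le\theta\le d\theta_1/4).
\]
For $d\ge400$, the choice $\theta=\theta_1$ gives $\log5\le4\theta_1+0.4$, so $\theta_1\ge1/4$. Consequently $\limsup_d\varphi(\theta)\le2e^{4\theta}$ for every $\theta\ge0$. By \eqref{eq:low}, $\mathcal V$ converges weakly to the semi-circle distribution on $[-2,2]$. The lemma follows by uniform integrability.
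\end{proof}

\begin{lem}[Heavy Vertices are Rare]\label{lem:rare}
There are absolute constants $K\ge1$ and $c>0$ such that, with $z_0=\frac14(1-K/d)$, we have $\pi(z_0,3/4)\le e^{-cd}$ for large $d$. For these parameters $\E\Gamma_{v\to u}\le2$. Further, for every $a>2$,
\begin{equation}\label{eq:ld}
\limsup_{d\to\infty}\frac1d\log\PP(Y>4\rho(a))\le-I(a).
\end{equation}
\end{lem}

\begin{proof}
Let $z\le1/4$ and $1/2<\sigma<1$, and put $\chi(t)=1/(1-\min(\sigma,t))$. This function is bounded, and is smooth on $[0,\sigma)$. So for $0\le t_0\le1/2$ and all $t\ge0$,
\[
\chi(t)=\chi(t_0)+\chi'(t_0)(t-t_0)+O_\sigma\big((t-t_0)^2\big).
\]
At each stage of the iteration defining $\Gamma$, the sum $\Sigma_{v\to u}$ has independent terms and variance $O_\sigma(1/d)$. If $\E\Gamma\le\gamma\le2$ at one stage, then taking $t_0=\E\Sigma_{v\to u}\le z\gamma$ shows that $\E\Gamma\le(1-z\gamma)^{-1}+K_\sigma/d$ at the next. Here $K_\sigma\ge1$ depends only on $\sigma$. Thus, for $1\le\gamma\le2$,
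\begin{equation}\label{eq:barrier}
\frac1{1-z\gamma}+\frac{K_\sigma}d\le\gamma\quad\Longrightarrow\quad\E\Gamma_{v\to u}\le\gamma.
\end{equation}

Take $\sigma=3/4$, $K=K_{3/4}$ and $z=z_0$, with $d>K$. Then $(1-2z_0)^{-1}=2/(1+K/d)\le2-K/d$, so \eqref{eq:barrier} applies with $\gamma=2$. Now $\Sigma_o$ is the average of $d$ independent copies of $z_0Y\Gamma$, where $\Gamma$ is independent of $Y$. This variable is at most $Y$ and has mean at most $1/2$. For $0\le\theta\le1$ we get $\E e^{\theta z_0Y\Gamma}\le1+\theta/2+\theta^2\varphi(1)$, and so
\[
\pi\le\exp\big(-d(\theta/4-\theta^2\varphi(1))\big).
\]
By Lemma \ref{lem:exp}, a small fixed $\theta$ gives $\pi\le e^{-cd}$.

For \eqref{eq:ld}, fix $z=1/(4\rho(a))<1/4$ and $\sigma\in(1/2,1)$. Every $\gamma\in(\Cat(z),2]$ satisfies $(1-z\gamma)^{-1}<\gamma$, so \eqref{eq:barrier} gives $\E\Gamma\le\Cat(z)+o(1)$. Chebyshev's inequality for $\Sigma_{v\to u}$ then shows that $\Gamma\le\Cat(z)+o(1)$ with probability $1-o(1)$. Since $\Gamma$ is bounded and $az\Cat(z)=1$, Lemma \ref{lem:exp} gives $\E\varphi(\theta az\Gamma)\le e^{\Lambda(\theta)}+o(1)$ for $\theta\ge0$. By Markov's inequality,
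\[
\pi\le e^{-d\theta a\sigma}\big(\E\varphi(\theta az\Gamma)\big)^d\le\exp\big(-d(\theta a\sigma-\Lambda(\theta)-o(1))\big).
\]
Apply Lemma \ref{lem:prune}, let $\sigma\to1$, and optimize over $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume that $d$ is large. From now on $\Gamma$, $\Sigma$, $\pi$ and $H'$ refer to the parameters $z_0$ and $3/4$. Note that $(4z_0)^{-k}=O_\kappa(1)$ for $k\le\kappa d$.

We begin with the contribution of large values of $Y$. Put $\mathcal E(\kappa)=\E[(Y/4)^{\kappa d};Y>1/z_0]$. We claim that
\begin{equation}\label{eq:E}
\limsup_{d\to\infty}\frac1d\log\mathcal E(\kappa)\le\max(-c/2,\Psi(\kappa)).
\end{equation}
Choose $2<a_1<\dots<a_L=4$ with $\kappa\log\rho(a_1)\le c/2$. By Lemmas \ref{lem:prune} and \ref{lem:rare}, the range $1/z_0<Y\le4\rho(a_1)$ contributes at most $2e^{-cd/2}$. By \eqref{eq:ld}, the range $4\rho(a_j)<Y\le4\rho(a_{j+1})$ contributes at most
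\[
\exp\big(d(\kappa\log\rho(a_{j+1})-I(a_j)+o(1))\big).
\]
For the remaining range, \eqref{eq:dom} gives $\E(Y/4)^{2\kappa d}\le2\E D^{2\kappa d}\le2\varphi(2\kappa)^d=e^{O(d)}$. Since $I(4)=\infty$, Cauchy--Schwarz and \eqref{eq:ld} show that the contribution of $Y>4\rho(4)$ decays faster than any exponential in $d$. Refining the partition proves \eqref{eq:E}.

\begin{proof}[Proof of part {\rm(2)}]
For any $\kappa'>\kappa$ we eventually have $4^{-k}m_k\le(4z_0)^{-k}+\mathcal E(\kappa')$. The upper bound follows from \eqref{eq:E} and the continuity of $\Psi$.

For the lower bound, note that $m_j\ge1$ for all $j$ by Jensen's inequality. Replacing some of the weights by $1$ can therefore only decrease $\E\langle\delta_o,H^{2k}\delta_o\rangle$. Replace all weights except those at $o$. Splitting walks at their returns to $o$, and writing $[z^k]$ for the coefficient of $z^k$, we get
\[
m_k\ge\E\,[z^k]\frac1{1-zD\,\Cat((1-1/d)z)}\ge\Big(1-\frac1d\Big)^k\PP(D>a)\,[z^k]\frac1{1-az\Cat(z)}.
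\]
Fix $2<a<4$. The only singularity of $1/(1-az\Cat(z))$ in $|z|<1/4$ is the simple pole given by \eqref{eq:pole}. So the last coefficient is asymptotic to a positive multiple of $(4\rho(a))^k$. By Lemma \ref{lem:exp}, $\frac1d\log\E e^{\theta dD}$ converges to the finite differentiable function $\Lambda(\theta)$ for all real $\theta$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} then gives $\liminf\frac1d\log\PP(D>a)\ge-I(a)$. Hence $\liminf\frac1d\log(4^{-k}m_k)\ge\Psi(\kappa)$. Replacing all weights by $1$ gives $4^{-k}m_k\ge(1-1/d)^kc_{2k}$, so this lower limit is also at least $0$.
\end{proof}

For part (1) we prune in a way which keeps different branches independent. Call a vertex $v$ with parent $u$ \emph{cut} if $\Sigma_{v\to u}>3/4$, and call $o$ cut if it is heavy. Every cut vertex is heavy, so a given vertex is cut with probability at most $e^{-cd}$.

Let $G_v(z)$ be the generating function of the closed walks from $v$ which stay among $v$ and its descendants and visit no cut vertex. A walk of length $2k$ is counted with $z^k$ times the product of the entries of $H$ along it. Then $G_v=0$ if $v$ is cut, and otherwise
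\begin{equation}\label{eq:G}
G_v=\frac1{1-S_v},\qquad S_v=\frac zd\sum_{c\text{ child of }v}Y_{vc}G_c.
\end{equation}
The terms of $S_v$ are independent, and $Y_{vc}$ is independent of $G_c$. Induction on the depth allowed to the walks shows that $G_v(z_0)\le\Gamma_{v\to u}$ for $v\ne o$, and that $G_o(z_0)\le4$. As the coefficients are non-negative, the series converge absolutely for $|z|\le z_0$, and there $|G_v|\le4$. Also $|S_v|\le3/4$ if $v$ is not cut. Put $M(z)=\E G_o(z)$.

\begin{lem}[Approximate Quartic Equation]\label{lem:quartic}
Let $\ep=1/d$. Uniformly for $|z|\le z_0$, we have $|M|\le2+O(\ep)$ and
\begin{equation}\label{eq:quartic}
M=1+zM^2+2\ep^2(M-1)^4+O(\ep^3).
\end{equation}
\end{lem}

\begin{proof}
Let $g=\E G_c$ for $c\ne o$, so that $|g|\le2$ by Lemma \ref{lem:rare}. Put $t=zg/(1-zg)$. Then $|t|\le1$ and $2/3\le|1+t|\le2$.

Fix $v$. It has $\nu d$ children, where $\nu=1$ if $v=o$ and $\nu=1-\ep$ otherwise. Put
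\[
\gamma=\frac1{1-\nu zg},\qquad\xi=S_v-\E S_v=\ep z\sum_c(Y_{vc}G_c-g).
\]
Here $|\gamma|\le2$. The summands are independent and centered, and each of their moments is bounded uniformly in $d$ and $z$. Hence $\E|\xi|^{2j}=O_j(\ep^j)$, $\E\xi^3=O(\ep^2)$ and $\E\xi^5=O(\ep^3)$.

If $v$ is not cut, then $\xi$ is bounded and $G_v=\gamma+\gamma\xi G_v$. Iterating, $G_v=\gamma\sum_{i<j}(\gamma\xi)^i+O_j(|\xi|^j)$. By Cauchy--Schwarz, the event that $v$ is cut contributes an exponentially small amount to each moment of $\xi$. Therefore
\begin{equation}\label{eq:EG}
\E G_v=\gamma\big(1+\gamma^2\E\xi^2+\gamma^3\E\xi^3+\gamma^4\E\xi^4\big)+O(\ep^3),
\end{equation}
and in the same way $\E G_v^2=\gamma^2+3\gamma^4\E\xi^2+O(\ep^2)$ and $\E G_v^3=\gamma^3+O(\ep)$.

Since $m_2=2$, we have $\E\xi^2=\nu\ep z^2(2\E G_c^2-g^2)$. Apply these formulas first to a vertex other than $o$. They give $g=\gamma+O(\ep)$, so $zg^2=t+O(\ep)$. They also give $\E G_c^2=g^2+O(\ep)$, so $\E\xi^2=\ep z^2g^2+O(\ep^2)$. Substituting back,
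\[
\E G_c^2=g^2+g^4\E\xi^2+O(\ep^2)=g^2(1+\ep t^2)+O(\ep^2),\qquad\E G_c^3=g^3+O(\ep).
\]
Using $m_3=5$ as well, we obtain for either value of $\nu$
\begin{align*}
\E\xi^2&=\nu\ep(zg)^2(1+2\ep t^2)+O(\ep^3),\\
\E\xi^3&=\nu\ep^2z^3\big(5\E G_c^3-6g\E G_c^2+2g^3\big)=\ep^2(zg)^3+O(\ep^3),\\
\E\xi^4&=3(\E\xi^2)^2+O(\ep^3)=3\ep^2(zg)^4+O(\ep^3).
\end{align*}
As $\gamma zg=t+O(\ep)$, equation \eqref{eq:EG} becomes
\[
\E G_v=\gamma\big(1+\nu\ep(\gamma zg)^2+\ep^2(t^3+5t^4)\big)+O(\ep^3).
\]
We have $zg=t/(1+t)$. Also $\gamma=1+t$ at the root, and $\gamma=(1+t)/(1+\ep t)$ elsewhere. Thus
\begin{align*}
M&=(1+t)\big(1+\ep t^2+\ep^2(t^3+5t^4)\big)+O(\ep^3),\\
g&=(1+t)\big(1+\ep(t^2-t)+\ep^2(5t^4-2t^3)\big)+O(\ep^3).
\end{align*}
The first line gives the bound on $|M|$. Finally, using $zM^2=\frac t{1+t}M^2/g$, we find
\begin{align*}
M-1&=t+\ep(t^2+t^3)+\ep^2(t^3+6t^4+5t^5)+O(\ep^3),\\
zM^2&=t+\ep(t^2+t^3)+\ep^2(t^3+4t^4+5t^5)+O(\ep^3).
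\end{align*}
Subtracting, and using $t=M-1+O(\ep)$, gives \eqref{eq:quartic}.
\end{proof}

\begin{proof}[Proof of part {\rm(1)}]
Closed walks on a tree have non-negative weight, and cut vertices are heavy. So $\E\langle\delta_o,(H')^{2k}\delta_o\rangle\le[z^k]M\le m_k$ for $k\ge1$. By \eqref{eq:prune}, for $1\le k\le\kappa d$,
\begin{equation}\label{eq:sandwich}
0\le4^{-k}\big(m_k-[z^k]M\big)\le2e^{-cd}(4z_0)^{-k}+\mathcal E(\kappa).
\end{equation}
Since $\Psi(\kappa)<0$, this is exponentially small in $d$ by \eqref{eq:E}.

For $|z|\le z_0$ put $s=\sqrt{1-4z}$. Then $\operatorname{Re}s\ge|s|/\sqrt2$ and $|s|\ge\sqrt\ep$. Subtracting $\Cat=1+z\Cat^2$ from \eqref{eq:quartic} gives
\begin{equation}\label{eq:diff}
(M-\Cat)(1-zM-z\Cat)=2\ep^2(M-1)^4+O(\ep^3).
\end{equation}
The second factor equals $s/2+(1/2-zM)$, whose real part is at least $|s|/(2\sqrt2)-O(\ep)\ge|s|/3$. Hence $M-\Cat=O(\ep^2/|s|)=O(\ep^{3/2})$. That factor also equals $s-z(M-\Cat)$. Inserting this in \eqref{eq:diff} yields
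\[
M(z)=\Cat(z)+\frac{2\ep^2(\Cat(z)-1)^4}{\sqrt{1-4z}}+O\Big(\frac{\ep^3}{|1-4z|^{1/2}}\Big).
\]
Apply Cauchy's formula on $|z|=z_0$. The integral of $|1-4z|^{-1/2}$ over this circle is bounded, so the error contributes $O(\ep^3z_0^{-k})=O_\kappa(4^k\ep^3)$ to $[z^k]M$. Next, $(\Cat-1)^4=z^4\Cat^8$, and we have the classical identity $[z^j]\,\Cat^i/\sqrt{1-4z}=\binom{2j+i}{j}$ (see \cite[\S5.4]{GKP}). Therefore
\[
[z^k]M=4^kc_{2k}+2\ep^2\binom{2k}{k-4}+O_\kappa(4^k\ep^3).
\]
Together with \eqref{eq:sandwich}, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

The statements about $\alpha_d$ are Lemma \ref{lem:alpha}. We now fix $d$, and allow all constants to depend on it. For real $x\ge0$ let $\Phi(x)=\log\E Y^x$. This function is convex, with $\Phi(0)=\Phi(1)=0$. So it is non-negative and non-decreasing on $[1,\infty)$, and $\Phi(x)/x$ is non-decreasing. Lemma \ref{lem:upper} gives
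\begin{equation}\label{eq:Phi}
\Phi(x)\le\beta x\log x+O(x),\qquad0\le\Phi'(x)\le\Phi(2x)/x=O(\log2x)\qquad(x\ge1).
\end{equation}
Define $\psi(s)=e^{-s}\Phi(e^s)-\beta s$ for $s\ge0$, and $\psi(s)=0$ for $s<0$. Then $\psi$ is continuous and bounded above, and $\psi(s)+\beta s$ is non-decreasing. We will show that $\psi$ has a finite limit.

With $p$ as in Lemma \ref{lem:opt}, choose an edge $e$ with probability $p_e$ and let $X=-\log p_e$. By that lemma, $X$ is positive, has finite mean, and is not supported on any $a\Z$.

\begin{lem}[Renewal Inequality]\label{lem:renew}
There is a constant $C$ such that $\psi(s)\ge\E\psi(s-X)-Ce^{-s/3}$ for all $s\ge0$.
\end{lem}

\begin{proof}
We may assume that $x=e^s$ is large. Put $t_e=xp_e$. Let $F$ be the edge set of the smallest ball about $o$ containing every edge with $t_e\ge1$. By Lemma \ref{lem:opt}(2), this ball has radius $O(\log\log x)$, so $|F|=(\log x)^{O(1)}$. The same bound gives $\sum_e\sqrt{t_e}=O(\sqrt x)$. Let $n_e=\lceil t_e\rceil$ on $F$ and $n_e=0$ elsewhere. Then $n$ is a profile, and
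\[
|n_e-t_e|\le1,\qquad\sum_e|n_e-t_e|^{1/2}=O(\sqrt x),\qquad\sum_v|D_v-xP_v|^{1/2}=O(\sqrt x).
\]
In particular, $k:=|n|=x+O(\sqrt x)$. By Lemma \ref{lem:count} and Stirling's formula,
\[
\log N(n)=\sum_vD_v\log D_v-2\sum_en_e\log n_e+O(|F|\log x).
\]
If $a,b\in[0,2x]$ and $|a-b|\le d$, then $a\log a-b\log b=O(|a-b|^{1/2}\log x)$. We may thus replace $D_v$ by $xP_v$ and $n_e$ by $t_e$ at a cost of $O(\sqrt x\log x)$. Lemma \ref{lem:opt}(1) now gives
\begin{align*}
\log N(n)&=x\sum_{\text{edges }uv}p_{uv}\log\frac{P_uP_v}{p_{uv}^2}+O(\sqrt x\log x)\\
&=x\log d-\beta x\sum_ep_e\log p_e+O(\sqrt x\log x).
\end{align*}
Keep only the term $n$ in \eqref{eq:rec}, and use \eqref{eq:Phi} to compare $\Phi(k)$ with $\Phi(x)$. We find
\[
\Phi(x)\ge\sum_{t_e\ge1}\Phi(t_e)-\beta x\sum_ep_e\log p_e-O(\sqrt x\log x).
\]
Subtract $\beta x\log x$ from both sides. The middle term becomes $-\beta\sum_et_e\log t_e$, to which the edges with $t_e<1$ contribute positively. Hence
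\[
x\psi(s)\ge\sum_{t_e\ge1}t_e\psi(\log t_e)-O(\sqrt x\log x),
\]
and we divide by $x$.
\end{proof}

Put $g(s)=\psi(s)-\E\psi(s-X)$, which vanishes for $s<0$. By Lemma \ref{lem:renew}, its negative part is integrable. Also
\[
\int_0^Lg(s)\,{\rm d}s=\E\int_{L-X}^L\psi(s)\,{\rm d}s\le(\sup\psi)\,\E X
\]
for every $L$. Hence $g$ is integrable.

For $0<\eta\le1$, let $\psi_\eta(s)$ and $g_\eta(s)$ be the averages of $\psi$ and $g$ over $[s-\eta,s]$. The function $g_\eta$ is continuous, and $\sum_j\sup_{[j,j+1]}|g_\eta|\le2\|g\|_1/\eta$. It is therefore directly Riemann integrable. The function $\psi_\eta$ is locally bounded, vanishes for $s<0$, and satisfies $\psi_\eta(s)=g_\eta(s)+\E\psi_\eta(s-X)$. For positive non-lattice $X$ of finite mean, the key renewal theorem \cite[\S XI.1]{Fe} says that under these conditions
\[
\lim_{s\to\infty}\psi_\eta(s)=\frac1{\E X}\int g_\eta=\frac1{\E X}\int g=:\ell.
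\]
Since $\psi(s)+\beta s$ is non-decreasing, $\psi_\eta(s)-\beta\eta\le\psi(s)\le\psi_\eta(s+\eta)+\beta\eta$. Letting $\eta\to0$ shows that $\psi(s)\to\ell$. In other words,
\begin{equation}\label{eq:Phiasym}
\Phi(x)=\beta x\log x+\ell x+o(x).
\end{equation}
This is the asymptotic formula for the moments, with $b_d=e^{\ell/2}/2$.

The passage to the tail is a standard exponential Tauberian argument, which we include. Let $Z=|W|^\alpha=Y^{1/\beta}$. By \eqref{eq:Phiasym} there is $\tau\in(0,\infty)$ such that
\[
\log\E Z^y=y\log(y/\tau)-y+o(y)\qquad(y\to\infty).
\]
Markov's inequality with $y=\tau t$ gives $\PP(Z>t)\le e^{-\tau t+o(t)}$.

For the reverse bound, let $\PP_y$ be the probability measure with density $Z^y/\E Z^y$. For fixed $u>-1$,
\[
\log\E_y(\tau Z/y)^{uy}=y\big((1+u)\log(1+u)-u\big)+o(y).
\]
The coefficient of $y$ is $O(u^2)$ near $u=0$. Markov's inequality, with small $u$ of either sign, shows that $\PP_y(|\tau Z/y-1|<\eta)\to1$ for each $\eta\in(0,1)$. So for large $y$,
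\[
\PP\big(Z>(1-\eta)y/\tau\big)\ge\frac{\E Z^y}{2\big((1+\eta)y/\tau\big)^y}=\exp\big(-y-y\log(1+\eta)+o(y)\big).
\]
As $\eta$ is arbitrary, $-\log\PP(Z>t)\sim\tau t$. Finally, $\w_d$ is the distribution of $W/2$, so the tail estimate holds with $\tau_d=2^\alpha\tau$. \qed

\begin{thebibliography}{GKMN}

\bibitem[AL]{AL} D. Aldous and R. Lyons, \emph{Processes on unimodular random networks}, Electron. J. Probab. \textbf{12} (2007), 1454--1508.

\bibitem[ADK]{ADK} J. Alt, R. Ducatez and A. Knowles, \emph{Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs}, Ann. Probab. \textbf{49} (2021), 1347--1401.

\bibitem[AB]{AB} F. Augeri and A. Basak, \emph{Large deviations of the largest eigenvalue of supercritical sparse Wigner matrices}, arXiv:2304.13364.

\bibitem[BS]{BS} V. Bapst and G. Semerjian, \emph{Lifshitz tails on the Bethe lattice: a combinatorial approach}, arXiv:1104.5637.

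\bibitem[BL]{BL} C. Bordenave and M. Lelarge, \emph{Resolvent of large random graphs}, Random Structures Algorithms \textbf{37} (2010), 332--352.

\bibitem[BSV]{BSV} C. Bordenave, A. Sen and B. Vir\'ag, \emph{Mean quantum percolation}, J. Eur. Math. Soc. \textbf{19} (2017), 3679--3707.

\bibitem[DZ]{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem[EM]{EM} N. Enriquez and L. M\'enard, \emph{Spectra of large diluted but bushy random graphs}, arXiv:1310.8216.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem[GKMN]{GKMN} L. Goldmakher, C. Khoury, S. J. Miller and K. Ninsuwan, \emph{On the spectral distribution of large weighted random regular graphs}, arXiv:1306.6714.

\bibitem[GKP]{GKP} R. L. Graham, D. E. Knuth and O. Patashnik, \emph{Concrete Mathematics}, 2nd ed., Addison-Wesley, 1994.

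\bibitem[Kh]{Kh} O. Khorunzhiy, \emph{On high moments of strongly diluted large Wigner random matrices}, arXiv:1311.7021.

\bibitem[LN]{LN} J. Lee and K. Nam, \emph{Extremal spectral behavior of weighted random $d$-regular graphs}, arXiv:2306.03479.

\bibitem[McK]{McK} B. D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. \textbf{40} (1981), 203--216.

\bibitem[OW]{OW} A. M. Odlyzko and H. S. Wilf, \emph{The editor's corner: $n$ coins in a fountain}, Amer. Math. Monthly \textbf{95} (1988), 840--843.

\bibitem[TY]{TY} K. Tikhomirov and P. Youssef, \emph{Outliers in spectrum of sparse Wigner matrices}, arXiv:1904.07985.

\end{thebibliography}

\end{document}
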